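```latex
\documentclass[10pt,oneside]{article}
\usepackage{times,amsmath,amssymb,amsthm,geometry,float}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{Def}{Definition}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\dual}[1]{\left\langle #1\right\rangle}
\newcommand{\nm}[1]{\left\lVert #1\right\rVert}
\newcommand{\snm}[1]{\left\lvert #1\right\rvert}

\begin{document}
\title{\Large\bf Deterministic Complexity of Convex-Concave Saddle-Point Problems with Dominated Coupling: Beyond Quadratic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask whether a smooth, unconstrained, strongly convex-concave problem can be accelerated like a minimization problem when its coupling is weak. We call the coupling $t$-dominated if, at every point, the mixed Hessian has norm at most $t$ relative to the two diagonal Hessian blocks. For quadratic games, and for all bilinear couplings, $\sqrt\kappa$ gradient calls suffice up to logarithms for every fixed $t$, where $\kappa$ is the condition number. We prove that this fails for nonlinear coupling, however small $t>0$ is: in high dimension, every deterministic method needs $\Omega_t(\kappa^{1/2+t^2/(16+10t^2)})$ calls to halve the error. Then, we present a recursive primal-dual splitting method that needs $\mathcal O(\kappa^{1/2+C_0t^2})$ calls for small $t$, with a very large absolute constant $C_0$. Hence the complexity exponent is $1/2+\Theta(t^2)$ for $0<t\le1$. General linear operators with the same numerical range constraint require an exponent $1/2+\Omega(t)$. So, for sufficiently small $t$, nonlinear saddle-point problems are polynomially harder than quadratic games and polynomially easier than monotone equations.
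\end{abstract}

\tableofcontents

\section{Introduction}
Let $\mathcal X$ and $\mathcal Y$ be finite dimensional Euclidean spaces. We study
\begin{equation}\label{eq:minmax}
\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \cL(x,y),
\end{equation}
where $\cL$ is convex-concave with Lipschitz gradient. A method accesses $\cL$ through the field $F(z)=(\nabla_x\cL(z),-\nabla_y\cL(z))$ at points $z=(x,y)$ of its choice. The Hessian blocks $P=\nabla^2_{xx}\cL$, $Q=-\nabla^2_{yy}\cL$ and $B=\nabla^2_{yx}\cL$ exist almost everywhere. We measure the coupling against the curvature at the same point:
\begin{equation}\label{eq:dom}
\dual{Bu,v}^2\le t^2\dual{Pu,u}\dual{Qv,v}\qquad\forall\,u\in\mathcal X,\ v\in\mathcal Y.
\end{equation}
This condition is preserved by sums and by linear substitutions in $x$ and in $y$. At $t=0$, problem \eqref{eq:minmax} splits into two minimization problems.

Let $\mathcal S(t,\kappa)$ be the class of all $\cL$ satisfying \eqref{eq:dom} and $\mu I\preceq P,Q\preceq LI$, where $\kappa=L/\mu$. It has a spectral description: $\cL\in\mathcal S(t,\kappa)$ if and only if the numerical range of the Jacobian $\left[\begin{smallmatrix}P&B^\top\\-B&Q\end{smallmatrix}\right]$ of $F$ lies almost everywhere in the truncated sector
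\begin{equation}\label{eq:sector}
\Sigma=\{\lambda\in\mathbb C:\ \mu\le\Re\lambda\le L,\ \snm{\Im\lambda}\le t\,\Re\lambda\}.
\end{equation}
Denote by $\mathcal N(t,\kappa)$ the least number of calls of $F$ with which a deterministic method, knowing $t,\mu,L$, halves the distance to the saddle point for every $\cL\in\mathcal S(t,\kappa)$ in every dimension. By \cite{nesterov}, $\mathcal N(0,\kappa)$ is of order $\sqrt\kappa$. Our question is how much of this acceleration is left for fixed $t>0$ as $\kappa\to\infty$.

\subsection{Literature review}
\subsubsection{Bilinear coupling}
For $\cL=f(x)+\dual{Ax,y}-g(y)$, the optimal complexity in terms of norms is of order $\sqrt\kappa+\nm A/\mu$; see \cite{kgr,luo,zhz}. Our starting point is the work of Luo \cite{luo}, who derives such methods from the spectral analysis of a quadratic game with $P=Q=\mu I$. In that game $t=\nm A/\mu$. He shows that Nesterov's flow is unstable for $t>2$, and that a velocity correction with a Gauss--Seidel splitting attains the optimal rate. The conclusion drawn from the quadratic game then carries over to general $f$ and $g$. We examine whether quadratic games remain a reliable guide when the coupling is nonlinear but weak.

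\subsubsection{Nonlinear coupling}
Upper bounds for general $\cL$ are given in \cite{kg,ljj,wl}. Lee, Ryu and Yun \cite{lry} obtain acceleration from separate oracles for a gradient part and a monotone remainder of $F$. The closest work to ours is that of Podlipnova {\it et al.} \cite{pod}. Under the norm bound $\nm B\le\kappa_{xy}\mu$, they show that the complexity is of order $(\kappa+\kappa\kappa_{xy}+\kappa_{xy}^2)^{1/2}$, which can exceed the bilinear one.

This leaves the whole range between $\sqrt\kappa$ and $\kappa$ open for $\mathcal N(t,\kappa)$. A member of $\mathcal S(t,\kappa)$ may have $\kappa_{xy}=t\kappa$, and then their upper bound is linear in $\kappa$. Conversely, the norm bound implies \eqref{eq:dom} only if $\kappa_{xy}\le t$, and then their lower bound is of order $\sqrt\kappa$.

\subsubsection{Spectral shapes}
For linear systems with spectrum in a given set, the best rate of a polynomial iteration is determined by complex approximation \cite{env}. Azizian {\it et al.} \cite{azizian} apply this theory to games and obtain lower bounds and local rates. For the set \eqref{eq:sector}, it gives the exponent $\pi/(2\pi-2\arctan t)$. That bound concerns general operators and takes no account of the two blocks of a saddle-point problem. Shugart and Altschuler \cite{sa} show that the blocks allow strictly better rates for quadratic objectives.

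\begin{table}[H]
\centering\small\renewcommand\arraystretch{1.6}
\begin{tabular}{c|c|c}
\hline
Problem class & Exponent of $\kappa$ & Reference\\\hline
Quadratic games and bilinear coupling & $1/2$ & \cite{nesterov}, Proposition \ref{prop:bilinear}\\
Saddle-point problems, earlier bounds & between $1/2$ and $1$ & \cite{nesterov,pod}\\
Saddle-point problems & $1/2+\Theta(t^2)$ & {\bf This work}\\
General operators, even linear ones & $\ge 1/2+\arctan(t)/(2\pi)$ & \cite{env}, Proposition \ref{prop:linear}\\\hline
\end{tabular}
\caption{Deterministic complexity of halving the error when the Jacobians have numerical range in \eqref{eq:sector}. Here $0<t\le1$ is fixed and $\kappa\to\infty$.}
\label{tab:rates}
\end{table}

\subsection{Main contribution}
We show that neither quadratic games nor the spectral shape predicts the right exponent for small $t$; see Table \ref{tab:rates}.
\begin{itemize}
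\item[(i)] Weak coupling does not restore Nesterov's rate. For every $t>0$ and all sufficiently large $\kappa$, we prove (cf.\ Theorem \ref{thm:lower})
\[
\mathcal N(t,\kappa)\ge c(t)\,\kappa^{\frac12+\frac{t^2}{16+10t^2}},\qquad c(t)>0.
\]
\item[(ii)] The loss is only of second order in $t$. With absolute constants $C$ and $C_0$, we prove (cf.\ Theorem \ref{thm:upper})
\[
\mathcal N(t,\kappa)\le C(1+t)\,\kappa^{\frac12+\min\{\frac12,\,C_0t^2\}}.
\]
The method converges globally and allows different condition numbers in $x$ and $y$. Our constant $C_0=2^{64}\ln56$ is not optimized, so this improves the exponent in \cite{pod} only for very small $t$. Together with (i), it shows that the exponent exceeds $1/2$ by an amount of order $\min\{t^2,1\}$.
\item[(iii)] For all sufficiently small $t>0$, we have $C_0t^2<\arctan(t)/(2\pi)$. Our method then solves every nonlinear problem in $\mathcal S(t,\kappa)$ with polynomially fewer calls than any deterministic method needs, in the worst case, for linear equations with numerical range in $\Sigma$.
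\end{itemize}

\subsection{Organization}
Section \ref{sec:pre} collects notation and three tools. Section \ref{sec:spec} treats the two benchmarks, linear operators and bilinear games. In Section \ref{sec:br}, we prove a stability estimate for best responses, from which Section \ref{sec:algo} builds the splitting method. Section \ref{sec:lower} contains the lower bound, and Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
\subsection{Notations}
We write $P(u)=\dual{Pu,u}$, $Q(v)=\dual{Qv,v}$ and $B(u,v)=\dual{Bu,v}$. Throughout, $t>0$.

\begin{Def}[Dominated coupling]
A convex-concave function with locally Lipschitz gradient is $t$-dominated if \eqref{eq:dom} holds almost everywhere.
\end{Def}

For the upper bound, we assume that $\cL$ is $t$-dominated and
\begin{equation}\label{eq:class}
\mu_xI\preceq P\preceq L_xI,\qquad \mu_yI\preceq Q\preceq L_yI,\qquad \mu_x,\mu_y>0.
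\end{equation}
Put $\kappa_x=L_x/\mu_x$ and $\kappa_y=L_y/\mu_y$. Let $\nm z_\mu^2=\mu_x\nm x^2+\mu_y\nm y^2$, with dual norm $\nm\cdot_*$. The saddle point is $z^*=(x^*,y^*)$ and its value is $\cL^*$. The primal and dual functions are $p(x)=\max_y\cL(x,y)$ and $d(y)=\min_x\cL(x,y)$. Strong convexity and concavity give
\begin{equation}\label{eq:res}
\nm{z-z^*}_\mu\le\nm{F(z)}_*,\qquad p(x)-d(y)\le\tfrac12\nm{F(z)}_*^2.
\end{equation}

We use one known method. By \cite[Theorem 2.4]{pod}, under \eqref{eq:class} and $\nm B\le\kappa_{xy}\sqrt{\mu_x\mu_y}$, a deterministic method halves $\nm{z-z^*}_\mu$ with $\mathcal O((\kappa_x+\kappa_y+\kappa_{xy}\sqrt{\kappa_x\kappa_y}+\kappa_{xy}^2)^{1/2})$ calls; see also \cite{kg}. Taking $\kappa_{xy}=t\sqrt{\kappa_x\kappa_y}$ gives the following.

\begin{lem}[\cite{pod}]\label{lem:base}
There is a deterministic method {\tt Base} that halves $\nm{z-z^*}_\mu$ with $\mathcal O((1+t)\sqrt{\kappa_x\kappa_y})$ calls, for every $t$-dominated $\cL$ satisfying \eqref{eq:class}.
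\end{lem}

\subsection{Partial maximization}
For $P,Q\succeq0$, condition \eqref{eq:dom} is equivalent to $2B(u,v)\le t(P(u)+Q(v))$ for all $u,v$. These inequalities, like \eqref{eq:class}, are linear in the Hessian. They are therefore preserved by mollification and by limits in the sense of distributions.

\begin{lem}\label{lem:max}
Let $\Psi(x,y,w)$ be $t$-dominated, with convex variable $x$ and concave variable $(y,w)$, and uniformly strongly concave in $w$. Let $M(x,y)=\max_w\Psi(x,y,w)$.
\begin{itemize}
\item[(i)] If $\Psi$ is $C^2$ and the maximum is attained in the interior of its domain, then $M$ is $C^2$ and $t$-dominated. Its blocks satisfy $P\preceq P_M\preceq(1+t^2)P$ and $Q_M(v)\le Q(v,0)$, where $P,Q$ are the blocks of $\Psi$ at the maximizer.
\item[(ii)] Suppose that $w$ ranges over an interval $[0,W]$, and that $P\preceq\bar P$ and $Q(v,0)\le\bar Q(v)$ for constant matrices $\bar P,\bar Q$. Then $M$ is $t$-dominated with Lipschitz gradient, $P_M\preceq(1+t^2)\bar P$ and $Q_M\preceq\bar Q$.
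\end{itemize}
\end{lem}
\begin{proof}
(i) Given $v$, choose $v'$ to minimize $Q(v,v')$ and set $\tilde v=(v,v')$. By the implicit function theorem, $M$ is $C^2$ and its Hessian form at $(u,v)$ equals
\[
P(u)+\max_\xi\{2B(u,(0,\xi))-Q(0,\xi)\}+2B(u,\tilde v)-Q(\tilde v).
\]
By \eqref{eq:dom}, the maximum lies in $[0,t^2P(u)]$. Since $B_M(u,v)=B(u,\tilde v)$ and $Q_M(v)=Q(\tilde v)$, all claims follow.

(ii) Mollify $\Psi$ at scale $\delta$ and add the concave barrier $\delta\ln((w-\delta)(W-\delta-w))$. Part (i) applies to this function. As $\delta\to0$, its maximum over $w$ tends to $M$ pointwise and locally boundedly. So the inequalities hold for the distributional Hessian of $M$, which is thus bounded.
\end{proof}

\subsection{Zero-chains}
Group the coordinates into levels $0,1,\dots,N$. A map $G$ is a {\it zero-chain} if, for every $k\ge-1$, it sends vectors supported on levels $\le k$ to vectors supported on levels $\le k+1$. The next lemma is the usual resisting oracle \cite{cdhs,ny}. We use it for linear maps with one coordinate per level, and for saddle fields with at most one $x$-coordinate and one $y$-coordinate per level.

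\begin{lem}\label{lem:chain}
Let $G$ be a monotone zero-chain, $\mu>0$ and $G(z^*)+\mu z^*=0$. Consider a deterministic method that starts at $0$ and makes $k\le N$ calls. There is a matrix $U$ with orthonormal columns such that, on the field $z\mapsto UG(U^\top z)+\mu z$, the distance from the output to the zero $Uz^*$ is at least $\nm{z^*_{\ge k}}$, the norm of the part of $z^*$ on levels $\ge k$. For a saddle field, $U$ can be taken block diagonal with respect to $(x,y)$.
\end{lem}
\begin{proof}
Number the queries $0,\dots,k-1$ and regard the output as query $k$. After query $j$, choose the columns of level $j$ orthogonal to all earlier columns and to all queries so far. Choose the remaining columns in the same way after query $k$. This is possible in high dimension, separately in $x$ and $y$.

For query $j$, the vector $U^\top z$ is supported on levels $<j$. The answer therefore involves only columns already chosen, and the construction is consistent. For the output, $U^\top z$ vanishes on levels $\ge k$.
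\end{proof}

\section{Spectral Analysis and Bilinear Games}\label{sec:spec}
The two benchmarks in this section follow from classical arguments. We include them to make the comparison in Table \ref{tab:rates} precise.

\subsection{General linear operators}
\begin{prop}\label{prop:linear}
Let $\theta=\arctan t$ and $\kappa>1$. A deterministic method that halves the distance to the zero of every affine map whose matrix has numerical range in $\Sigma$ needs at least $\frac18(\kappa-1)^{\pi/(2\pi-2\theta)}$ evaluations of the map.
\end{prop}
\begin{proof}
We use the shifted Gr\"unwald matrix \cite{mt}. Put $\alpha=2-2\theta/\pi$ and
\[
a(\zeta)=-\zeta^{-1}(1-\zeta)^\alpha=\sum_{l\ge-1}a_l\zeta^l,\qquad (Ax)_j=\sum_{l\ge-1}a_lx_{j+l}\quad(j\ge0,\ x_{-1}=0).
\]
For $0<\omega<2\pi$, we have $\snm{a(e^{i\omega})}\le4$ and $\arg a(e^{i\omega})=\theta(1-\omega/\pi)$. Scale so that $\mu=4/(\kappa-1)$. By Parseval's identity, every finite section of $A+\mu I$ has numerical range in $\Sigma$.

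Choose $q\in(0,1)$ with $(1-q)^\alpha=\mu q$, and let $e_0$ be the first unit vector. Then $\bar x=(q^j)_{j\ge0}$ solves $(A+\mu I)\bar x=e_0/q$. The solutions of the finite sections tend to $\bar x$ in $\ell^2$, since their inverses have norm at most $1/\mu$. The sections of $x\mapsto Ax-e_0/q$ are zero-chains. By Lemma \ref{lem:chain}, halving with $k$ calls requires $q^k\le1/2$. Hence $2k\ge1/(1-q)\ge\mu^{-1/\alpha}$, which gives the claim.
\end{proof}

\subsection{Bilinear games}
\begin{prop}\label{prop:bilinear}
For $\cL=f(x)+\dual{Ax,y}-g(y)$ in $\mathcal S(t,\kappa)$ with $\kappa\ge2$, the error can be halved with $\mathcal O\big((1+t^2)\sqrt\kappa\,\ln^2((1+t)\kappa)\big)$ calls. This covers all quadratic members of $\mathcal S(t,\kappa)$.
\end{prop}
\begin{proof}
See Appendix \ref{app:bilinear}.
\end{proof}

The proof uses the fact that the curvature in $x$ does not depend on $y$. The next three sections determine what such a dependence costs.

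\section{Stability of Regularized Best Responses}\label{sec:br}
Suppose that $y^\circ$ is nearly optimal for the dual problem. We let the $x$-player respond to it while the $y$-player is tied to $y^\circ$ by a quadratic penalty of relative weight $K$. The following estimate shows that the response is close to $x^*$ even when $K$ is as large as $\exp(c/t^2)$. It does not involve $L_x$ or $L_y$.

\begin{lem}\label{lem:key}
Let $\cL$ be $t$-dominated and satisfy \eqref{eq:class}. Let $K\ge4$ be such that $\zeta:=t\sqrt{\ln K}\le1/36$. Given $y^\circ\in\mathcal Y$, put $E=\cL^*-d(y^\circ)$, and let $(\widehat x,\widehat y)$ be the saddle point of
\[
\cL(x,y)-\frac{(K-1)\mu_y}2\nm{y-y^\circ}^2.
\]
Then
\begin{equation}\label{eq:key}
\mu_x\nm{\widehat x-x^*}^2\le72\,\zeta E,\qquad K\mu_y\nm{\widehat y-y^\circ}^2\le2E.
\end{equation}
\end{lem}
\begin{proof}
Rescale so that $\mu_x=\mu_y=1$. We may assume that $\cL$ is smooth. Indeed, symmetric mollification preserves the hypotheses and approximates $\cL$ and $\nabla\cL$ uniformly, so $E$ and both saddle points converge.

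The function $d(y)-\frac{K-1}2\nm{y-y^\circ}^2$ is $K$-strongly concave, is maximal at $\widehat y$, and is at most $\cL^*$. This proves the second inequality. Strong concavity of $d$ also gives $\nm{y^\circ-y^*}^2\le2E$.

{\it Step 1: reduction to a square.} Let
\[
M(x,y)=\max_w\Big\{\cL(x,w)-\frac{K-1}2\nm{w-y}^2\Big\}.
\]
By Lemma \ref{lem:max} (i), $M$ is $t$-dominated, $P_M\succeq I$ and $Q_M\preceq KI$. Moreover, $M\ge\cL$ and $M(x^*,\cdot)\le\cL^*$. Thus $x^*$ minimizes $M(\cdot,y^*)$, while $\widehat x$ minimizes $M(\cdot,y^\circ)$. Put $\xi=\widehat x-x^*$ and
\[
u(s,r)=M\big(x^*+s\xi,\ y^*+r(y^\circ-y^*)\big)-d(y^\circ),\qquad(s,r)\in[0,1]^2.
\]
Since $u\ge0$ for $r=0$ and $r=1$, concavity gives $u\ge0$ on the square. In addition,
\[
u(0,r)\le E,\qquad 0\le-u_{rr}\le2KE,\qquad u_{sr}^2\le t^2u_{ss}(-u_{rr}).
\]

{\it Step 2: two averages.} Define
\[
H(r)=\int_0^1u\dd s,\qquad J(r)=\int_0^1s(1-s)u_s\dd s=\int_0^1(2s-1)u\dd s.
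\]
Strong convexity gives $u_s(s,0)\ge s\nm\x'^2$ and $u_s(s,1)\le-(1-s)\nm\xi^2$. Consequently,
\begin{equation}\label{eq:Jends}
J(0)\ge\nm\xi^2/12,\qquad J(1)\le-\nm\xi^2/12.
\end{equation}
Two integrations by parts show that $u(0,r)+3J-H=\int_0^1s(1-s)^2u_{ss}\dd s\ge0$. Therefore
\begin{equation}\label{eq:HJ}
0\le H(r)\le E+3J(r).
\end{equation}
The second derivative of $s^2(1-s)^2$ is at most $2$ on $[0,1]$, and $u\ge0$. Hence, by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:ode}
\snm{J'}^2\le t^2\int_0^1s^2(1-s)^2u_{ss}\dd s\int_0^1(-u_{rr})\dd s\le2t^2H\,(-H'').
\end{equation}

{\it Step 3: closing the estimate.} Let $\bar H=\max\{E,\max_{[0,1]}H\}$. Then
\[
\int_0^1r(1-r)(-H'')\dd r=2\int_0^1H\dd r-H(0)-H(1)\le2\bar H.
\]
Put $\delta=K^{-1/2}$, so that $\int_\delta^{1-\delta}\frac{\dd r}{r(1-r)}\le\ln K$. We use the Cauchy--Schwarz inequality on $[\delta,1-\delta]$ and the bound $-H''\le2KE$ outside it. This gives
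\[
\int_0^1\sqrt{-H''}\dd r\le\sqrt{2\bar H\ln K}+2\sqrt{2E}\le3\sqrt{2\bar H\ln K}.
\]
By \eqref{eq:ode}, it follows that $\int_0^1\snm{J'}\dd r\le6\zeta\bar H$. Since $J(1)\le0$, inequality \eqref{eq:HJ} yields $\bar H\le E+18\zeta\bar H$, and so $\bar H\le2E$. Finally, \eqref{eq:Jends} gives $\nm\xi^2/6\le J(0)-J(1)\le12\zeta E$.
\end{proof}

Exchanging the players gives the same statement for $y^*$, with $E=p(x^\circ)-\cL^*$.

\section{Recursive Primal-Dual Splitting}\label{sec:algo}
\subsection{Algorithm presentation}
Lemma \ref{lem:key} converts a small duality gap into a much smaller distance. To iterate it, we need to convert distance back into gap. We do so by solving a problem that is regularized in both variables, as in the recursive regularization of Allen-Zhu \cite{az}. Fix
\begin{equation}\label{eq:par}
\zeta=2^{-32},\qquad K=\exp(\zeta^2/t^2),\qquad C_0=\zeta^{-2}\ln56,\qquad\gamma=C_0t^2,
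\end{equation}
so that $K^\gamma=56$. Assume for now that $\gamma\le1/2$, which implies $t\le1$ and $K\ge56^2$.

For $z^\circ=(x^\circ,y^\circ)$ and $k_x,k_y\ge1$, define
\[
\cL[k_x,k_y;z^\circ](x,y)=\cL(x,y)+\frac{(k_x-1)\mu_x}2\nm{x-x^\circ}^2-\frac{(k_y-1)\mu_y}2\nm{y-y^\circ}^2.
\]
This function is $t$-dominated, and we assign to it the convexity parameters $(k_x\mu_x,k_y\mu_y)$. The differences $L_x-\mu_x$ and $L_y-\mu_y$ are unchanged. One call of its field costs one call of $F$. In Algorithm \ref{algo:main}, each recursive call uses the parameters of its own objective, and
\[
{\tt Center}(\cL,z):={\tt Solve}(\cL[16,16;z],z).
\]
Repeated applications of a routine feed each output into the next call.

\begin{algorithm}[H]
\caption{${\tt Solve}(\cL,z)$}\label{algo:main}
\begin{algorithmic}[1]
\REQUIRE Problem parameters $t,\mu_x,\mu_y,L_x,L_y$ and an initial guess $z$.
\STATE Set $a=\kappa_x-1$ and $b=\kappa_y-1$.
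\IF{$\max\{a,b\}\le1$}
\STATE Apply {\tt Base} three times, starting at $z$, and return the result.
\ELSIF{$\min\{a,b\}\le1$}
\STATE Apply {\tt Base} six times, starting at $z$, to obtain $z'$.
\ELSE
\STATE Compute $z^\circ={\tt Center}(\cL,z)$.
\STATE Apply ${\tt Solve}(\cL[1,K;z^\circ],\cdot)$ 14 times, starting at $z^\circ$, and keep the $x$-component $x'$.\label{line:x}
\STATE Apply ${\tt Solve}(\cL[K,1;z^\circ],\cdot)$ 14 times, starting at $z^\circ$, and keep the $y$-component $y'$.
\STATE Set $z'=(x',y')$.
\ENDIF
\RETURN ${\tt Center}(\cL,z')$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence rate and oracle complexity}
\begin{lem}\label{lem:correct}
If $\gamma\le1/2$, then Algorithm \ref{algo:main} terminates, and its output $z^+$ satisfies
\begin{equation}\label{eq:half}
\nm{z^+-z^*}_\mu\le\nm{F(z^+)}_*\le\tfrac12\nm{z-z^*}_\mu.
\end{equation}
\end{lem}
\begin{proof}
A recursive call never increases $a$ or $b$, and it divides one of them that exceeds $1$ by at least $16$. So the recursion is finite, and we argue by induction on its depth. The first inequality is \eqref{eq:res}. Write $R=\nm{z-z^*}_\mu$.

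If $\max\{a,b\}\le1$, then $F$ is $4$-Lipschitz from $\nm\cdot_\mu$ to $\nm\cdot_*$, and three halvings suffice. In the other cases, we first show that for every $\tilde z$,
\begin{equation}\label{eq:center}
\nm{F({\tt Center}(\cL,\tilde z))}_*\le32\tilde R,\qquad\tilde R:=\nm{\tilde z-z^*}_\mu.
\end{equation}
Let $\tilde F$ be the field of $\cL[16,16;\tilde z]$, let $z^\dagger$ be its zero, and put $z^c={\tt Center}(\cL,\tilde z)$. Firm nonexpansiveness of the resolvent gives $\nm{\tilde z-z^\dagger}_\mu\le\tilde R$. The norms of the regularized problem are $4\nm\cdot_\mu$ and $\frac14\nm\cdot_*$. Thus the induction hypothesis reads $\|\tilde F(z^c)\|_*\le8\tilde R$ and $\nm{z^c-z^\dagger}_\mu\le\tilde R/2$. It follows that
\[
\nm{F(z^c)}_*\le8\tilde R+15\nm{z^c-\tilde z}_\mu\le32\tilde R.
\]

By \eqref{eq:center}, it remains to prove $\nm{z'-z^*}_\mu\le R/64$. This is immediate if $\min\{a,b\}\le1$. Otherwise, \eqref{eq:res} and \eqref{eq:center} give
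\[
\nm{z^\circ-z^*}_\mu\le32R,\qquad p(x^\circ)-d(y^\circ)\le512R^2.
\]
Let $(\widehat x,\widehat y)$ be the saddle point of $\cL[1,K;z^\circ]$. By Lemma \ref{lem:key} and \eqref{eq:par},
\[
\sqrt{\mu_x}\nm{\widehat x-x^*}\le R/256,\qquad
\mu_x\nm{x^\circ-\widehat x}^2+K\mu_y\nm{y^\circ-\widehat y}^2\le(33^2+1024)R^2\le(64R)^2.
\]
The 14 halvings in Line \ref{line:x} therefore give $\sqrt{\mu_x}\nm{x'-\widehat x}\le R/256$. Hence $\sqrt{\mu_x}\nm{x'-x^*}\le R/128$. The same bound holds for $y'$, which completes the induction.
\end{proof}

\begin{thm}\label{thm:upper}
Let $t>0$ and $0<\epsilon\le1/2$. There is a deterministic method that, given $t$, the constants in \eqref{eq:class} and a point $z_0$, finds $z$ with $\nm{z-z^*}_\mu\le\epsilon\nm{z_0-z^*}_\mu$ for every $t$-dominated $\cL$ satisfying \eqref{eq:class}. Its number of calls is at most
\[
C(1+t)\,\max\{\kappa_x,\kappa_y\}^{1/2}\,\min\{\kappa_x,\kappa_y\}^{\min\{1/2,\,C_0t^2\}}\,\snm{\ln\epsilon},
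\]
where $C$ is an absolute constant and $C_0$ is given by \eqref{eq:par}.
\end{thm}
\begin{proof}
If $C_0t^2>1/2$, we use Lemma \ref{lem:base}. Otherwise, we repeat Algorithm \ref{algo:main} $\lceil\log_2(1/\epsilon)\rceil$ times. Let $T(a,b)$ be its worst-case number of calls.

If $\max\{a,b\}\le1$, then $T(a,b)=\mathcal O(1)$. If $\min\{a,b\}\le1<\max\{a,b\}$, then Lemma \ref{lem:base} gives $T(a,b)\le\mathcal O(\max\{a,b\}^{1/2})+T(a/16,b/16)$. Summing a geometric series, we find an absolute constant $C_1$ with
\begin{equation}\label{eq:Tbase}
T(a,b)\le C_1\max\{1,a,b\}^{1/2}\qquad\text{if }\min\{a,b\}\le1.
\end{equation}
For $a,b>1$, we have
\begin{equation}\label{eq:rec}
T(a,b)\le2T(a/16,b/16)+14T(a,b/K)+14T(a/K,b).
\end{equation}
Put $V(a,b)=a^{1/2}b^\gamma+a^\gamma b^{1/2}$. We claim that $T(a,b)\le56C_1V(a,b)$ for $a,b>1$.

Let $(a',b')$ be one of the three pairs on the right of \eqref{eq:rec}. If $a',b'>1$, then $T(a',b')\le56C_1V(a',b')$ by induction. If not, the same bound follows from \eqref{eq:Tbase}, because $V(a',b')\ge\max\{1,a',b'\}^{1/2}/56$. Indeed, either both entries exceed $1/16$, or one exceeds $1$ and the other exceeds $1/K$.

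Since $\gamma\le1/2$, we have $V(a/16,b/16)\le V(a,b)/4$, and both $V(a,b/K)$ and $V(a/K,b)$ are at most $K^{-\gamma}V(a,b)$. As $2/4+28/56=1$, the claim follows. Finally, $V(a,b)\le2\max\{a,b\}^{1/2}\min\{a,b\}^\gamma$.
\end{proof}

\section{Lower Complexity Bound}\label{sec:lower}
Nesterov's hard quadratic is a chain of springs, and its solution spreads over $\sqrt\kappa$ coordinates. Additional springs between distant coordinates would make the solution spread further, but their gradients would reveal those coordinates too early. We let the $y$-player switch such springs on, and only after the method has traversed a chain of $y$-coordinates of the same length.

The idea of a nonlinear link that stays invisible until its far end is reached is taken from \cite{pod}. Here the link must also satisfy \eqref{eq:dom} for an arbitrarily small $t$. We achieve this by letting its stiffness grow like a small power of the switching variable.

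\subsection{A delayed link}
Fix $t>0$ and an integer $m\ge2$, and set
\[
\nu=\frac{t^2}{4+t^2},\qquad\tau=\frac{\min\{t,1\}}4,\qquad W=\frac{m^2(m^{1/\nu}-1)}\tau.
\]
We need three scalar functions. The first is the stiffness
\[
\chi(w)=(1+\tau w/m^2)^\nu-1,\qquad0\le w\le W.
\]
It is concave and increases from $0$ to $m-1$. Moreover,
\begin{equation}\label{eq:chi}
\chi'(0)\le\frac\tau{m^2},\qquad\frac{(\chi')^2}{\snm{\chi''}}=\frac\nu{1-\nu}(1+\chi)=\frac{t^2}4(1+\chi).
\end{equation}

The second is the even convex function $\varphi$ with $\varphi(0)=0$ and $\varphi'(\sigma)=\min\{\sigma,\sqrt\sigma,m\}$ for $\sigma\ge0$. Concavity of $\varphi'$ on $[0,\infty)$ gives $(\varphi')^2/\varphi\le2\varphi'/\sigma$ for $\sigma>0$. This bound is at most $\min\{2,4\varphi''\}$ for $\sigma<m^2$, and at most $2/m$ for $\sigma>m^2$. Since $1+\chi\le m$, we obtain almost everywhere
\begin{equation}\label{eq:phi}
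\frac{\varphi'(\sigma)^2}{\varphi(\sigma)}\,(1+\chi(w))\le2+4\varphi''(\sigma)\chi(w),\qquad\varphi(\sigma)\le m\snm\sigma,\qquad\varphi''\le1.
\end{equation}

The third is
\[
Z(e,u)=\tfrac14\big((u+e)\snm{u+e}+(u-e)\snm{u-e}\big).
\]
Its gradient is Lipschitz and its second partial derivatives are bounded by $1$ in absolute value. Also,
\begin{equation}\label{eq:Z}
Z(e,0)=0,\qquad\nabla Z(0,0)=0,\qquad Z_u(e,u)=\max\{\snm e,\snm u\}.
\end{equation}

For $e,y\in\R^m$ and $w\in[0,W]$, write $y_{m+1}=w$ and $\sigma=\frac1m\sum_le_l$. Define
\begin{equation}\label{eq:Psi}
\Psi(e,y,w)=\frac12\nm e^2-\frac12\sum_{l=1}^m(y_l-y_{l+1})^2+\tau\sum_{l=1}^mZ\Big(e_l,\frac{y_l-w}m\Big)+m\,\varphi(\sigma)\chi(w),
\end{equation}
and let $M(e,y)=\max_{0\le w\le W}\Psi(e,y,w)$. The last term of \eqref{eq:Psi} is the long spring.

\begin{lem}\label{lem:link}
The function $M$ has the following properties.
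\begin{itemize}
\item[(i)] It is $t$-dominated with Lipschitz gradient, $Q_M\preceq5I$, and $P_M(\dot e)\le(1+t^2)\big(\frac54\nm{\dot e}^2+(\sum_l\dot e_l)^2\big)$ for all $\dot e\in\R^m$.
\item[(ii)] If $y_m=0$, then the maximizer is $w=0$, whatever $e$ and $y_1,\dots,y_{m-1}$ are.
\end{itemize}
\end{lem}
\begin{proof}
(i) Take increments $\dot e$ and $(\dot y,\dot w)$. Put $\dot\sigma=\frac1m\sum_l\dot e_l$, $a=\nm{\dot e}$ and $c^2=\sum_l(\dot y_l-\dot y_{l+1})^2$ with $c\ge0$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:poin}
m\dot\sigma^2\le a^2,\qquad\sum_{l=1}^m\frac{(\dot y_l-\dot w)^2}{m^2}\le c^2.
\end{equation}
Hence the Hessian forms of $\Psi$ satisfy, almost everywhere,
\[
P\ge(1-\tau)a^2+m\varphi''\chi\dot\sigma^2,\quad
Q\ge(1-\tau)c^2+m\varphi\snm{\chi''}\dot w^2,\quad
\snm B\le\tau ac+m\snm{\varphi'\chi'\dot\sigma\dot w}.
\]
In particular, $\Psi$ is convex-concave and strongly concave in $w$. By the Cauchy--Schwarz inequality, \eqref{eq:chi} and \eqref{eq:phi},
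\[
B^2\le\Big(\frac{\tau^2a^2}{1-\tau}+m\dot\sigma^2\frac{(\varphi'\chi')^2}{\varphi\snm{\chi''}}\Big)Q
\le t^2\Big(\frac{a^2}{12}+\frac{a^2}2+m\varphi''\chi\dot\sigma^2\Big)Q\le t^2PQ.
\]
Furthermore, $P\le\frac54a^2+m^2\dot\sigma^2$. When $\dot w=0$, we have $Q\le\frac54c^2\le5\nm{\dot y}^2$. Now Lemma \ref{lem:max} (ii) applies.

(ii) If $y_m=0$, then \eqref{eq:chi}--\eqref{eq:Z} give
\[
\partial_w\Psi(e,y,0)=-\frac\tau m\sum_lZ_u(e_l,y_l/m)+m\varphi(\sigma)\chi'(0)\le-\frac\tau m\sum_l\snm{e_l}+\tau\snm\sigma\le0.
\]
The claim follows from strong concavity in $w$.
\end{proof}

The next lemma says that the link is stiff once $y$ has been optimized.

\begin{lem}\label{lem:stiff}
For $\mu>0$, let $\psi(e)=\max_y\{M(e,y)-\frac\mu2\nm y^2\}$, and denote the maximizer by $y(e)$. Then $\psi(0)=0$ and $\psi(e)\ge\frac\mu2\nm{y(e)}^2$. If $h\in\R^m$, $0\le\bar h\le m/4$ and $\snm{h_l-\bar h}\le\eta$ for all $l$, then
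\begin{equation}\label{eq:conj}
\dual{h,e}-\tfrac12\psi(e)\le2\bar h^2+m\eta^2+\tfrac14\mu mW^2\qquad\forall\,e\in\R^m.
\end{equation}
\end{lem}
\begin{proof}
Since $Z(0,u)\le u^2/2$, inequality \eqref{eq:poin} gives $\Psi(0,y,w)\le0=\Psi(0,0,0)$. Thus $\psi(0)=0$. The second claim follows from strong concavity and $M(e,0)\ge\Psi(e,0,0)\ge0$. Choosing $y_1=\dots=y_m=w=W$ and using $m-1\ge m/2$, we get
\[
\tfrac12\psi(e)\ge\tfrac14\nm e^2+\tfrac14m^2\varphi(\sigma)-\tfrac14\mu mW^2.
\]
The concave function $m\bar h\sigma-\frac14m^2\varphi(\sigma)$ is maximal at $\sigma=4\bar h/m\le1$, with value $2\bar h^2$. Also, $\sum_l(h_l-\bar h)e_l-\frac14\nm e^2\le m\eta^2$. Adding these bounds proves \eqref{eq:conj}.
\end{proof}

\subsection{The hard instance}
Let $N$ be a multiple of $m$. For $x=(x_0,\dots,x_N)$ and $y=(y_1,\dots,y_N)$, put $e_j=x_{j-1}-x_j$ for $1\le j\le N$. Cut $e$ and $y$ into consecutive blocks $e^{(i)},y^{(i)}$ of length $m$. Define
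\begin{equation}\label{eq:hard}
\cL(x,y)=\underbrace{\sum_{i=1}^{N/m}M(e^{(i)},y^{(i)})-\mu N(N+1)x_0}_{=:\ \mathcal G(x,y)}+\frac\mu2\nm x^2-\frac\mu2\nm y^2,\qquad\mu=\frac{9(1+t^2)}{\kappa-1}.
\end{equation}
The coordinates $x_j$ and $y_j$ form level $j$.

\begin{lem}\label{lem:hard}
The function $\mathcal G$ is $t$-dominated, its diagonal Hessian blocks are at most $(\kappa-1)\mu I$, and its saddle field is a zero-chain.
\end{lem}
\begin{proof}
Domination is preserved by sums and linear substitutions. The squared differences of an increment $\dot x$ sum to at most $4\nm{\dot x}^2$, both over single edges and over whole blocks. So Lemma \ref{lem:link} (i) gives $P\preceq9(1+t^2)I$ and $Q\preceq5I$.

Suppose that $x_j=y_j=0$ for all $j>k$. A block with $im\le k$ involves only levels $\le k$. In any other block, the last $y$-coordinate vanishes. By Lemma \ref{lem:link} (ii) and Danskin's theorem, its gradient equals $\nabla_{e,y}\Psi(e,y,0)$. The long spring contributes nothing to this gradient, since $\chi(0)=0$. The other terms connect only neighboring levels, and each has zero gradient when its arguments vanish. Finally, the linear term acts on level $0$. Thus the gradient is supported on levels $\le k+1$.
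\end{proof}

\begin{lem}\label{lem:sol}
Assume that $100W\le N\le10^{-2}\sqrt{m/\mu}$. Let $\bar x=(N,\dots,N)$ and $\bar z=(\bar x,0)$. Then the saddle point of \eqref{eq:hard} satisfies $\nm{z^*-\bar z}\le\nm{\bar z}/25$.
\end{lem}
\begin{proof}
Set $h_j=\mu N(N+1-j)$ for $1\le j\le N$. Since $\psi(0)=0$ and $\sum_{l=0}^N(x_0-x_l)=\sum_{j=1}^N(N+1-j)e_j$, we have
\[
p(x)-p(\bar x)=\frac\mu2\nm{x-\bar x}^2+\sum_i\Big(\psi(e^{(i)})-\langle h^{(i)},e^{(i)}\rangle\Big).
\]
This is nonpositive at $x=x^*$. Moreover, $0\le h_j\le\mu N^2\le m/4$, and $h$ varies by at most $\mu Nm$ within a block. The blocks of $y^*$ are the maximizers $y(e^{(i)})$ for $x=x^*$. At this point, Lemma \ref{lem:stiff} yields
\[
\begin{aligned}
\frac\mu4\nm{z^*-\bar z}^2&\le\frac\mu2\nm{x^*-\bar x}^2+\frac12\sum_i\psi(e^{(i)})
\le\sum_i\Big(\langle h^{(i)},e^{(i)}\rangle-\frac12\psi(e^{(i)})\Big)\\
&\le\frac Nm\Big(2\mu^2N^4+\mu^2N^2m^3+\frac14\mu mW^2\Big).
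\end{aligned}
\]
We have $\nm{\bar z}^2\ge N^3$. Also $m^3\le N^2$, because $W\ge m^2$. Therefore
\[
\frac{\nm{z^*-\bar z}^2}{\nm{\bar z}^2}\le\frac{8\mu N^2}m+4\mu m^2+\frac{W^2}{N^2}\le\frac{12\mu N^2}m+\frac{W^2}{N^2}\le\frac{13}{10^4}<\frac1{25^2}.\qedhere
\]
\end{proof}

\subsection{Oracle complexity}
\begin{thm}\label{thm:lower}
For every $t>0$, there are $c(t)>0$ and $\kappa_0(t)$ such that
\[
\mathcal N(t,\kappa)\ge c(t)\,\kappa^{\frac12+\frac{t^2}{16+10t^2}}\qquad\forall\,\kappa\ge\kappa_0(t).
\]
\end{thm}
\begin{proof}
With $\mu$ as in \eqref{eq:hard}, choose
\[
m=\Big\lfloor\Big(\frac{\tau^2}{4\cdot10^8\,\mu}\Big)^{\frac\nu{2+3\nu}}\Big\rfloor.
\]
Then $m\ge2$ for large $\kappa$, and
\[
200W\le\frac{200\,m^{2+1/\nu}}\tau\le10^{-2}\sqrt{m/\mu}.
\]
Let $N$ be the largest multiple of $m$ not exceeding $10^{-2}\sqrt{m/\mu}$. It is at least half of that number, so Lemma \ref{lem:sol} applies. For $k\le N/2$, we obtain
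\[
\nm{z^*_{\ge k}}\ge\Big(\frac1{\sqrt2}-\frac1{25}\Big)\nm{\bar z}>\frac12\cdot\frac{26}{25}\nm{\bar z}\ge\frac12\nm{z^*}.
\]
By Lemma \ref{lem:hard}, the function $\mathcal G(U_x^\top x,U_y^\top y)+\frac\mu2\nm x^2-\frac\mu2\nm y^2$ belongs to $\mathcal S(t,\kappa)$ whenever $U_x$ and $U_y$ have orthonormal columns. Lemma \ref{lem:chain} now shows that $N/2$ calls do not suffice to halve the error. Up to factors depending only on $t$,
\[
N\asymp\sqrt{m\kappa}\asymp\kappa^{\frac12+\frac\nu{4+6\nu}},\qquad\frac\nu{4+6\nu}=\frac{t^2}{16+10t^2}.\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:con}
In this work, we determine the order of the loss of acceleration caused by a nonlinear $t$-dominated coupling. For deterministic methods and unconstrained Euclidean problems, the exponent of $\kappa$ exceeds $1/2$ by an amount of order $\min\{t^2,1\}$. Quadratic games predict no loss at all, and the spectral shape predicts a loss of order $t$ for small $t$.

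Both of our bounds come from the way one player can change the curvature seen by the other. Lemma \ref{lem:key} shows that this effect is harmless over a range of $\exp(c/t^2)$ in curvature. The link \eqref{eq:Psi} exploits it over a longer range. The exact exponent, the separation from general operators beyond small $t$, and lower bounds for randomized methods remain open.

\appendix
\section{Proof of Proposition \ref{prop:bilinear}}\label{app:bilinear}
Scale so that $\mu=1$. Put $\Lambda=1+t^2$, $\Gamma=(1+t)\kappa$ and $R=\nm{z_0-z^*}$. Mollifying $f$ and $g$, applying Lemma \ref{lem:max} (i) and passing to the limit, we see that $p-f$ and $\Lambda f-p$ are convex. Let $D(x',x)=f(x')-f(x)-\dual{\nabla f(x),x'-x}$.

We use the relatively smooth gradient step \cite{lfn}, defined by $\nabla f(x^+)=\nabla f(x)-\nabla p(x)/\Lambda$. The two convexity properties and the three-point identity for $D$ give
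\[
\begin{aligned}
0\le p(x^+)-p(x^*)&\le\dual{\nabla p(x),x^+-x^*}+\Lambda D(x^+,x)-D(x^*,x)\\
&=(\Lambda-1)D(x^*,x)-\Lambda D(x^*,x^+).
\end{aligned}
\]
One step requires two strongly convex minimizations of condition number $\kappa$. The first computes $y(x)=\arg\max_y\cL(x,y)$, and hence $\nabla p(x)$. The second computes $x^+$. Both need only calls of $F$, because $\nabla_x\cL(\cdot,y_0)-\nabla f$ is constant.

Suppose that each computed iterate $x_{k+1}$ is within $\delta=\Gamma^{-C}R$ of the exact step from $x_k$, where $C$ is a large absolute constant. The gradient of $D(x^*,\cdot)$ has norm at most $\kappa\nm{x-x^*}$ at almost every $x$. Thus $D_k=D(x^*,x_k)$ satisfies
\[
D_{k+1}\le\Big(1-\frac1\Lambda\Big)D_k+\kappa\delta\big(\sqrt{2D_k}+\delta\big)\le\Big(1-\frac1{2\Lambda}\Big)D_k+(\Lambda\kappa^2+\kappa)\delta^2.
\]
In particular, $D_k\le\kappa R^2$ for all $k$, so all subproblem solutions lie within $\Gamma^{\mathcal O(1)}R$ of the initial point. The exact step is $\Gamma^{\mathcal O(1)}$-Lipschitz in the computed value of $y(x_k)$. Nesterov's method \cite{nesterov}, started at $y_0$ or $x_0$, therefore attains the accuracy $\delta$ with $\mathcal O(\sqrt\kappa\ln\Gamma)$ calls per step.

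After $\mathcal O(\Lambda\ln\Gamma)$ steps, we have $\nm{x_k-x^*}\le R/(8\Gamma)$. The map $y(\cdot)$ is $t\kappa$-Lipschitz, so one more approximate maximization gives a pair within $R/2$ of $z^*$.\qed

\end{document}
```

Correction to the source above: in Step 2 of the proof of Lemma 4.1, `s\nm\x'^2` should read `s\nm\xi^2`, that is, $u_s(s,0)\ge s\|\xi\|^2$.
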